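\documentclass[letterpaper,11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{{\bf Evolutionary stability in matrix games implies\\ stability of multilocus equilibria below a step size\\ that is independent of the genetics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in a symmetric bimatrix game, every equilibrium of the discrete-time {\em selection--recombination dynamic} whose mean strategy is an {\em evolutionarily stable strategy} (ESS) is Lyapunov stable, and that nearby orbits converge to equilibria with the same mean strategy, provided the step size of selection is below an explicit threshold. The threshold depends only on the game and the ESS. It does not depend on the number of loci or alleles, on dominance or epistasis, or on the recombination rates, so selection may be far stronger than recombination. The result concerns one infinite population without mutation or sex differences. It covers randomly mating haploids, randomly mating diploids in which unrecombined gametes have positive probability, and more generally every smooth inheritance map that preserves allele frequencies and contracts the relative entropy to linkage equilibrium. For a fully mixed ESS the threshold is exact in this general class. The stability result extends to nonlinear single-population games under a second-order condition on the ESS, which cannot be omitted.
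\end{abstract}

\section{Introduction}

This paper starts from a contrast drawn by \cite{Avr} between two uses of multiplicative weights as a model of evolution. In his own analysis the game is arbitrary but reproduction is asexual. In the model of \cite{CLPV} reproduction is sexual, and each gene runs its own copy of the algorithm, but the fitness of a genotype is a constant. Most animals to which game theory is applied have both sex and frequency-dependent fitness. Does evolutionary stability still predict a stable outcome for them?

\subsection{Evolutionary stability}

Let $C$ be the payoff matrix of a symmetric bimatrix game. Following \cite{MSP}, a mixed strategy $X^*$ is an {\em evolutionarily stable strategy} (ESS) if it is a best reply to itself and if $X^*\cdot CY>Y\cdot CY$ for every other best reply $Y$. The definition does not mention inheritance. Its usual justification assumes that offspring copy the strategy of a single parent, and \cite{MS81} asked what remains of it in a sexual population.

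\subsection{Evolutionary dynamics}

In a sexual population each genotype plays a mixed strategy, and a generation has two stages. {\em Selection} is a multiplicative weights update of the genotype frequencies, whose step size measures how strongly payoffs affect survival. {\em Inheritance} then breaks up the surviving genotypes and assembles new ones. The second stage can undo the first. Even with constant fitnesses and two loci, mean fitness may decrease \citep{Moran} and stable cycles may occur \citep{Hastings}.

\subsection{Our questions}

Suppose that the population is at an equilibrium whose mean strategy is an ESS. Is the equilibrium stable, whatever the genetics? And can one step size serve for all genetic systems at once?

Neither standard method answers these questions. Linearization is inconclusive, since the Jacobian may have the eigenvalue one with high multiplicity. The equilibria in question form a real algebraic set that may be singular, and a recessive allele or an epistatic combination may affect the mean strategy only at high order. The relative entropy argument for asexual populations relies on the linearity of the mean strategy, whereas at linkage equilibrium the mean strategy is a nonlinear polynomial in the allele frequencies.

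\subsection{Our results}

Let $\beta$ be the effective step size at $X^*$. For Hedge with learning rate $\alpha$ it equals $\alpha$, and for the discrete-time replicator rule it equals $\alpha/(1+\alpha X^*\cdot CX^*)$. Put
\begin{align}
\beta^*=\inf\left\{\frac{-2\,y\cdot Cy}{\Var_{X^*}(Cy)}\ :\ y=Y-X^*\neq0,\ Y\mbox{ a best reply to }X^*\right\},\label{threshold}
\end{align}
where $\Var_{X^*}(\varphi)=\sum_jX^*_j(\varphi_j-X^*\cdot\varphi)^2$. A ratio with zero denominator and an empty infimum both count as $+\infty$. Every ESS has $\beta^*>0$, and a pure ESS has $\beta^*=\infty$.

Our main result (Theorem \ref{main}) states that if $X^*$ is an ESS and $\beta<\beta^*$, then every equilibrium with mean strategy $X^*$ is stable, and every orbit that starts near it converges to such an equilibrium. This holds for any smooth inheritance map that preserves allele frequencies and contracts the relative entropy to linkage equilibrium. The classical haploid and diploid models of random mating are of this kind, the latter under the assumption that unrecombined gametes have positive probability. No genericity assumption is made. The ESS may have unused best replies, and the equilibrium may lack some alleles, so invasion by new alleles at several loci at once is included.

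The result is local, and the neighborhood does depend on the genetics. It has content only if an equilibrium with mean strategy $X^*$ exists, but otherwise the mean strategy cannot tend to $X^*$ along any orbit (Lemma \ref{fixed}). We prove the theorem for nonlinear single-population games, in which the ESS must satisfy a second-order condition that is automatic for matrix games.

We also show that the hypotheses are needed. In a matrix game, only an ESS can have the stated property in all genetic systems. If the ESS is fully mixed and $\beta>\beta^*$, then some genetic system in our class is unstable. In a nonlinear game, one diploid locus can destabilize a degenerate ESS at every step size.

The proof uses a Lyapunov function with two parts. The first depends on the allele frequencies, and comes from a general construction in subanalytic geometry. Its gradient dilates the deviation from the ESS by a factor that is, to leading order, a known logarithm. The second part measures linkage disequilibrium and is weighted by the same logarithm. With these matching weights the interaction between selection and disequilibrium cancels to leading order. This is why recombination may be arbitrarily weak and why the genetics does not enter \eqref{threshold}.

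\subsection{Other related work}

For one diploid locus, games with two strategies were treated by \cite{MS81}, \cite{Eshel}, and \cite{Lessard}, and semi-dominant inheritance by \cite{CH}. The work closest to ours is that of \cite{CHH}. Using center manifolds and normal forms, they prove the stability of an ESS of a general matrix game for one locus with at most three alleles.\footnote{The summary at \url{https://homepage.univie.ac.at/Josef.Hofbauer/chh96.htm} lists the general one-locus case as open.} For several loci, the theory of long-term evolution \citep{EF, Hammerstein, Weissing} relates game-theoretic equilibria to resistance against new mutants. \cite{NHB} prove convergence for constant fitnesses under weak epistasis, or under selection that is weak relative to recombination. The latter is also the regime of \cite{CLPV}.

Games played through a nonlinear parametrization are called {\em hidden games} in machine learning. The convergence results of \cite{FVP} use separable parametrizations, and those of \cite{SVMP} use preconditioning and a Jacobian of full rank. Genetics supplies none of these. Finally, the contraction of relative entropy by recombination is known, and \cite{CS} obtain sharp rates for several schemes. We need only a crude bound.

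\subsection{Overview of the rest of the paper}

Section \ref{prelim} defines the model. Section \ref{substitute} constructs the first part of the Lyapunov function. Section \ref{stability} proves the main theorem, and Section \ref{discussion} examines its hypotheses. Section \ref{conclusion} concludes.

\section{Preliminaries}
\label{prelim}

Throughout, $|\cdot|$ is the Euclidean norm, and $c$ and $K$ are positive constants that may change from line to line.

\subsection{Evolutionary stability}

Let $\X$ be the probability simplex in $\R^n$, and let $F:\X\to\R^n$ be a continuous payoff function. Matrix games are the case $F(X)=CX$. A {\em best reply} to $X^*$ is a maximizer of $Y\cdot F(X^*)$ over $Y\in\X$, and $X^*$ is a {\em Nash equilibrium} if it is a best reply to itself.

\begin{definition}
A Nash equilibrium $X^*$ is a nondegenerate ESS if $F$ has a derivative $A$ at $X^*$ and $y\cdot Ay<0$ whenever $y=Y-X^*\neq0$ and $Y$ is a best reply to $X^*$.
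\end{definition}

In a matrix game every best reply satisfies $y\cdot Cy=Y\cdot CY-X^*\cdot CY$, so this is the ordinary definition of an ESS. In general we define $\beta^*$ by \eqref{threshold} with $A$ in place of $C$. The directions $y/|y|$ that occur there form a compact set, so $\beta^*>0$.

\subsection{Genetic systems}

There are $L$ loci, with disjoint finite sets of alleles. A {\em genotype} assigns an allele to each of $k$ ordered sites at every locus, where $k$ is the ploidy. Let $\G$ be the set of genotypes, and let $\nu_a(g)$ be the number of copies of allele $a$ in $g$. A {\em state} $z$ is a point of the probability simplex $\Delta$ on $\G$. The allele frequencies of $z$, and the state of linkage (and Hardy--Weinberg) equilibrium with allele frequencies $P$, are
\begin{align*}
P_a(z)=\frac1k\sum_g\nu_a(g)z_g,\qquad \Pi_g(P)=\prod_aP_a^{\nu_a(g)}.
\end{align*}
We abbreviate $\Pi(P(z))$ to $\Pi(z)$. With $RE(z,z')=\sum_gz_g\ln(z_g/z'_g)$, we measure disequilibrium by
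\begin{align*}
I(z)=RE(z,\Pi(z))=H(\Pi(z))-H(z),
\end{align*}
where $H$ is the Shannon entropy. Thus $I$ is continuous. For any allele frequencies $P'$ we have $RE(z,\Pi(P'))=I(z)+k\sum_aP_a\ln(P_a/P'_a)\geq I(z)$. Moreover, writing $\Pi=\Pi(z)$ and using $t\ln t-t+1\geq(\sqrt t-1)^2$,
\begin{align}
\big(\sqrt{z_g}-\sqrt{\Pi_g}\big)^2\leq z_g\ln\frac{z_g}{\Pi_g}-z_g+\Pi_g\leq I(z),\label{hellinger}
\end{align}
because the middle terms sum to $I(z)$.

\begin{definition}
An inheritance map is a $C^1$ map $M:\Delta\to\Delta$ such that, for some $\kappa\in(0,1)$ and all $z$,
\begin{align*}
P(M(z))=P(z)\qquad\mbox{and}\qquad I(M(z))\leq(1-\kappa)I(z).
\end{align*}
A genetic system consists of $\G$, an inheritance map, and an arbitrary assignment of a strategy $S_g\in\X$ to each genotype.
\end{definition}

The fixed points of $M$ are exactly the states with $I(z)=0$.

In the classical models, recombination is described by a probability distribution $(r_J)$ on the sets $J$ of loci. Loci that no $J$ with $r_J>0$ separates are always inherited together. We regard them as one locus, which does not change the dynamics.

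In the {\em haploid model}, $k=1$ and $M(z)=\sum_Jr_J\,z_J\otimes z_{J^c}$, where $z_J$ is the marginal of $z$ on $J$. In the {\em diploid model}, $k=2$ and $r_J=r_{J^c}$. Here $z_J$ denotes the law of the gamete that is read from the first site at the loci in $J$ and from the second site elsewhere. The gamete pool is $x=\sum_Jr_Jz_J$, and $M(z)=x\otimes x$.

\begin{lemma}
\label{classical}
The haploid model defines an inheritance map. So does the diploid model if $r_\emptyset>0$.
\end{lemma}

\begin{proof}
Both maps are polynomial and preserve allele frequencies. In the diploid case we may assume that $z$ is invariant under exchanging the two gametes, since symmetrizing $z$ leaves $M(z)$ unchanged and, by convexity, does not increase $I(z)$. In both cases $I(z)$ is then the sum of the entropies of the $kL$ sites minus $H(z)$.

Each $J$ cuts the sites into two parts, with laws $z_J$ and $z_{J^c}$. Let $m_J$ be the mutual information of these parts. Then $I(z)-m_J$ is the sum of the relative entropies of $z_J$ and $z_{J^c}$ with respect to the corresponding marginals of $\Pi(z)$. Convexity of $RE$ gives, in both models,
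\begin{align*}
I(M(z))\leq I(z)-\sum_Jr_Jm_J.
\end{align*}
The cuts with $r_J>0$ separate every pair of sites. (In the diploid case $J=\emptyset$ separates sites on different gametes.) Starting from the set of all sites, we can therefore reach singletons by splitting one block at a time along such a cut, in $kL-1$ steps. Each split raises the sum of the block entropies by the mutual information of the two new blocks, which is at most $m_J$. Hence $I(z)\leq kL\max_{r_J>0}m_J$, and the contraction follows.
\end{proof}

The map $M=\Pi$ is also an inheritance map. So is $(1-s)\,\mathrm{id}+sM$ for any inheritance map $M$ and $0<s\leq1$, which describes facultative sex.

\subsection{Multiplicative weights}

Fix a positive $C^2$ function $W$ with $W'>0$ on an open interval containing all payoffs. The {\em mean strategy} of a state is $X(z)=\sum_gz_gS_g$. We study the continuous map
\begin{align}
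T=M\circ MW,\qquad MW_g(z)=z_g\,\frac{W(S_g\cdot F(X(z)))}{\sum_hz_hW(S_h\cdot F(X(z)))}.\label{dynamic}
\end{align}
The choice $W(t)=1+\alpha t$ is the discrete-time replicator rule, and $W(t)=e^{\alpha t}$ is Hedge. The {\em effective step size} at $X^*$ is
\begin{align*}
\beta=W'(\bar F)/W(\bar F),\qquad \bar F=X^*\cdot F(X^*).
\end{align*}
With the replicator rule, one haploid locus whose alleles are the pure strategies gives the single-population dynamic of \cite{Avr}. Taking $k=1$ and $M=\Pi$ gives the dynamic of \cite{CLPV}, with frequency-dependent fitness. The diploid model gives the usual multilocus equations of viability selection.

A fixed point is {\em stable} if each of its neighborhoods contains all orbits that start sufficiently close to it. By Lyapunov's theorem \citep{LaSalle}, this follows if a continuous function has a strict local minimum at the point and does not increase under $T$ near it.

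\begin{lemma}
\label{fixed}
Let $X^*$ be a Nash equilibrium. The fixed points of $T$ with mean strategy $X^*$ form the compact set
\begin{align*}
Z=\{z\in\Delta: X(z)=X^*,\ I(z)=0\}.
\end{align*}
If the mean strategy tends to $X^*$ along some orbit, then $Z\neq\emptyset$.
\end{lemma}

\begin{proof}
If $X(z)=X^*$, every genotype present plays a best reply to $X^*$, so $T(z)=M(z)$. This proves the first claim. For the second, let $z$ be a limit point of the orbit. Every $T^t(z)$ is also a limit point and so has mean strategy $X^*$. Thus $T^t(z)=M^t(z)\to\Pi(z)$, and $\Pi(z)\in Z$.
\end{proof}

\section{A substitute for the relative entropy}
\label{substitute}

In the asexual model, $RE(X^*,X)$ is useful because its gradient, in the metric $\sum_jdX_j^2/X_j$, is $X-X^*$. We need a function of the allele frequencies whose gradient dilates, in a similar way, a given finite list of polynomials. For a number or vector $t$ put
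\begin{align*}
\eta(t)=t\ln(1/|t|),\qquad\eta(0)=0.
\end{align*}
For numbers, $\eta(st)=s\eta(t)+t\eta(s)$, which is the product rule of a derivative. Also
\begin{align}
\eta(t)=t\ln(1/\varepsilon)+O(\varepsilon)\quad\mbox{whenever }|t|=O(\varepsilon).\label{eta}
\end{align}
Our goal is a $C^1$ function $U$ with $\nabla U\cdot\nabla f=\eta(f)+O(|f|)$ for every $f$ in the list. The plan of extending vector fields from one stratum to the next, with the help of a preparation theorem, is borrowed from the theory of Lipschitz stratifications \citep{Mostowski, Parusinski}. Here the field must in addition be a gradient.

\subsection{Preliminaries}

{\em Subanalytic} means globally subanalytic. We use the following standard facts \citep{DM}. Semialgebraic sets are subanalytic. The class is closed under first-order definitions, and hence under taking closures, derivatives, and distance functions. Given finitely many subanalytic sets and functions, there is a finite partition of $\R^m$ into analytic cells such that each set is a union of cells and each function is analytic on each cell. Finally, $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty subanalytic $Y$.

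We also use the preparation theorem of \cite{Parusinski} and \cite{LR}, as stated in \citet[Theorem 2.4]{CM}.

\begin{proposition}
\label{preparation}
Let finitely many subanalytic functions on, and subanalytic subsets of, a subanalytic set in $\R^m\times\R$ be given. The set has a finite partition, compatible with the subsets, into graphs and bands over subanalytic bases in $\R^m$. Here a graph is that of an analytic subanalytic function, and a band is the region strictly above, below, or between such graphs. For each band there is an analytic subanalytic function $\theta$ on its base (the center), whose graph misses the band, such that on the band each given function has the form
\begin{align*}
f(p,x)=\mu_0\,G(\mu_1,\ldots,\mu_N),\qquad\mu_i=a_i(p)\,|x-\theta(p)|^{r_i}.
\end{align*}
The $a_i$ are analytic and subanalytic, the $r_i$ are rational, the map $(\mu_1,\ldots,\mu_N)$ is bounded, and $G$ is analytic and nonvanishing on a neighborhood of the closure of its range.
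\end{proposition}

A {\em $j$-sheet} is, up to a permutation of coordinates, the graph of an analytic subanalytic map with bounded derivative over an open subset of $\R^j$. A $0$-sheet is a point. Every subanalytic set of dimension $j$ is a disjoint union of finitely many $j$-sheets and a set of smaller dimension. To see this, split its $j$-dimensional cells according to which coordinate projection to $\R^j$ has the largest absolute Jacobian on the tangent space, and decompose each part into cells with those coordinates listed first. The $j$-dimensional cells obtained are graphs, and Cramer's rule bounds their slopes.

\begin{definition}
A stratified family $\cF$ on $\R^m$ is a finite partition of $\R^m$ into subanalytic analytic submanifolds, called pieces, together with finitely many subanalytic functions that are analytic on each piece. We denote by $E_K(x,\cF)$ the set of vectors $\xi$ that are tangent at $x$ to the piece containing $x$ and satisfy
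\begin{align*}
|df(\xi)-\eta(f(x))|\leq K|f(x)|\quad\mbox{for all }f\in\cF,
\end{align*}
the differentials being taken along that piece.
\end{definition}

The set $E_K(x,\cF)$ is closed and convex. {\em Refining} $\cF$, by subdividing pieces or adding functions, can only shrink it. Finitely many families have a common refinement. Functions defined on subsets are extended by zero.

\subsection{Some lemmas}

\begin{lemma}
\label{lifting}
For every stratified family $\cF$ on $\R^m\times\R^{m'}$ there is a stratified family $\cG$ on $\R^m$ with the following property. For every $K$ there is $K'$ such that, for all $(p,x)$ and all $\xi\in E_K(p,\cG)$, some $\zeta$ satisfies $(\xi,\zeta)\in E_{K'}((p,x),\cF)$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $m'=1$. Apply Proposition \ref{preparation} to the functions and pieces of $\cF$. Choose $\cG$ so that every base is a union of pieces. Let it contain all centers and all coefficients $a_i$, and, for each graph $x=b(p)$, the function $b$ and the functions $f(p,b(p))$ with $f\in\cF$. The part of a graph or band that lies over a piece of $\cG$ is a submanifold of a piece of $\cF$, so we may compute on it.

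On a graph, $\zeta=db(\xi)$ has the required property. On a band take
\begin{align*}
\zeta=d\theta(\xi)+\eta(x-\theta(p)).
\end{align*}
The derivative of $|x-\theta|^r$ along $(\xi,\zeta)$ is exactly $\eta(|x-\theta|^r)$. By the product rule, the derivative of $\mu_i$ is $\eta(\mu_i)+O(|\mu_i|)$, which is bounded for $i\geq1$. Thus the factor $G$ has bounded derivative along $(\xi,\zeta)$, and it is bounded away from zero and infinity. Therefore $df(\xi,\zeta)=G\,\eta(\mu_0)+O(|\mu_0|)=\eta(f)+O(|f|)$.
\end{proof}

We record two consequences for a family $\cF$ on $\R^m$. First, lifting the zero vector from $\R^0$ shows that, for some $K$, all the sets $E_K(x,\cF)$ are nonempty. Second, apply the lemma on $\R^m\times\R^m$ to the pieces $\R^m\times N$, with $N$ a piece of $\cF$, and to the functions $f(x)$ and $x_i-p_i$. Using \eqref{eta}, we obtain a family $\cG$ on $\R^m$ such that for every $K$ there is $K'$ with
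\begin{align}
\xi\in E_K(p,\cG)\quad\Longrightarrow\quad\dist\big(\xi+\eta(x-p),E_{K'}(x,\cF)\big)\leq K'|x-p|\quad\mbox{for all }x.\label{transport}
\end{align}

\begin{lemma}
\label{logderivative}
Given finitely many subanalytic functions $f$ on an open subanalytic set $O_1\subseteq\R^j$, $j\geq1$, there is an open subanalytic $O\subseteq O_1$ with $\dim(O_1\setminus O)<j$ on which they are analytic and satisfy $|\nabla f(u)|\dist(u,\R^j\setminus O)\leq K|f(u)|$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{preparation} with each coordinate $u_i$ in turn as the last variable. Remove from $O_1$ the closures of all graphs in these partitions, the boundaries of all bands, and the closures of the graphs of all centers. On the remaining set $O$, differentiating the prepared form gives $|\partial_if|\leq K|f|/|u_i-\theta|$. Since the graph of $\theta$ misses $O$, we have $|u_i-\theta|\geq\dist(u,\R^j\setminus O)$.
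\end{proof}

Let $B\subset\R^m$ be a closed ball, and let $B^+$ be the concentric closed ball whose radius is larger by one. For $Y\subseteq B$ put $\rho_Y=\min\{1,\dist(\cdot,Y)\}$, with $\rho_\emptyset=1$.

\begin{lemma}
\label{induction}
For every compact subanalytic $Y\subseteq B$ and every stratified family $\cF$ on $\R^m$, there are $U\in C^1(\R^m)$ and $K$ such that
\begin{align*}
\dist\big(\nabla U(x),E_K(x,\cF)\big)\leq K\rho_Y(x)\quad\mbox{for all }x\in B^+.
\end{align*}
\end{lemma}

\begin{proof}
If $Y=\emptyset$, add the coordinate functions to $\cF$. For large $K$ the sets $E_K(x,\cF)$ are then nonempty and uniformly bounded on $B^+$, so $U=0$ works. We continue by induction on $j=\dim Y$ and, for fixed $j$, on the number of $j$-sheets in a decomposition of $Y$. The induction hypothesis is assumed for all families.

{\em Step 1: Removing a sheet.} Let $\Sigma_0$ be one of the sheets, the graph of a map $\sigma$, and let $\Theta(p)$ be the orthogonal projection onto its tangent space at $p$. Take $\cG$ as in \eqref{transport}. Refine it so that $\Sigma_0$ is a union of pieces and the entries of $\Theta$ belong to $\cG$. Remove from $\Sigma_0$ the closure of $Y\setminus\Sigma_0$ and the closures of the pieces of dimension less than $j$. This removes a set of dimension less than $j$, and leaves a graph over an open set $O_1$. Apply Lemma \ref{logderivative} on $O_1$ to the first partial derivatives of $\sigma$ and to the functions $f(u,\sigma(u))$, $f\in\cG$. Let $\Sigma$ be the graph over the resulting set $O$. (If $j=0$, let $\Sigma=\Sigma_0$.)

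The set $Y'=Y\setminus\Sigma$ is compact and precedes $Y$ in the induction. Write $\rho=\rho_{Y'}$ and $d=\dist(\cdot,\Sigma)$, so that $\rho_Y=\min\{\rho,d\}$. Let $p=(u,\sigma(u))\in\Sigma$. A shortest segment from $u$ to $\partial O$ lifts to a curve of comparable length from $p$ to $Y'$. Hence $\dist(u,\partial O)\geq c\rho(p)$. It follows that
\begin{align}
|df(\xi)|\leq K|f(p)|\,|\xi|/\rho(p)\qquad(f\in\cG,\ \xi\in T_p\Sigma),\label{regular}
\end{align}
and that $|D^2\sigma|\leq K/\rho(p)$ on a ball of radius $c\rho(p)$ about $u$. Note that the piece of $\cG$ through $p$ is open in $\Sigma_0$, so its tangent space is $T_p\Sigma$.

For a small constant $c_0$ consider the tube $\mathcal T=\{d<c_0\rho\}\subset B^+$. A point $x\in\mathcal T$ has a nearest point $p$ in $\Sigma$, because $\overline\Sigma\setminus\Sigma\subseteq Y'$. If $p'$ is another, the bound on $D^2\sigma$ gives $|p'-p|^2=2(x-p)\cdot(p'-p)\leq Kc_0|p'-p|^2$, so $p'=p$. Write $p=\pi(x)$ and $w=x-p$. The shape operator $A_w\xi=d\Theta(\xi)w$ is a symmetric operator on $T_p\Sigma$ of norm at most $Kc_0\leq1/2$. By the inverse function theorem $\pi$ is smooth, with the usual formula
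\begin{align*}
D\pi(x)=(\mathrm{id}-A_w)^{-1}\Theta(p).
\end{align*}
The segment from $p$ to $x$ lies in $\mathcal T$, and $\rho$ varies along it by a bounded factor.

{\em Step 2: A function on the tube.} Apply the induction hypothesis to $Y'$ and a common refinement of $\cF$ and $\cG$ that contains $d$. Let $U_0$ be the resulting function. For $p\in\Sigma$ put $\tau(p)=\Theta(p)\nabla U_0(p)$. The vector $\nabla U_0(p)$ is within $O(\rho)$ of a vector in $E_K(p,\cG)\subseteq T_p\Sigma$. By \eqref{regular}, after enlarging $K$,
\begin{align}
\tau(p)\in E_K(p,\cG),\qquad\tau(p)=\nabla U_0(p)+O(\rho(p)).\label{tau}
\end{align}
The entries of $\Theta$ are bounded and belong to $\cG$. Hence $d\Theta(\tau)$ is bounded, and $A_w\tau=O(|w|)$. On $\mathcal T$ define the $C^1$ function
\begin{align*}
U_1(x)=U_0(\pi(x))+\int_0^{d(x)}\eta(s)\,ds.
\end{align*}
Its gradient is
\begin{align}
\nabla U_1(x)=(\mathrm{id}-A_w)^{-1}\tau(p)+\eta(w)=\tau(p)+\eta(w)+O(d(x)).\label{gradU1}
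\end{align}
Together with \eqref{transport} and \eqref{tau}, this gives
\begin{align}
\dist\big(\nabla U_1(x),E_K(x,\cF)\big)\leq Kd(x).\label{inner}
\end{align}
The family used for $U_0$ contains $d$, so $\nabla U_0\cdot\nabla d=\eta(d)+O(\rho)$ on $\mathcal T\setminus\Sigma$. Integrating along the segment from $p$ to $x$, we obtain
\begin{align}
U_1-U_0=O(\rho^2)\quad\mbox{on }\mathcal T.\label{match}
\end{align}

{\em Step 3: Gluing.} Since $d$ and $\rho$ are $1$-Lipschitz, a Whitney partition of unity provides a smooth $\chi:\R^m\setminus Y'\to[0,1]$ with $|\nabla\chi|\leq K/\rho$ that equals one where $d\leq c_0\rho/4$ and zero where $d\geq c_0\rho/2$. Let $U=U_0+\chi(U_1-U_0)$ on $\mathcal T$, and $U=U_0$ elsewhere. By \eqref{match}, on $\mathcal T$,
\begin{align}
\nabla U=\chi\nabla U_1+(1-\chi)\nabla U_0+O(\rho).\label{glue}
\end{align}
By \eqref{tau}, \eqref{gradU1}, and the uniform continuity of $\nabla U_0$ on $B^+$, the difference $\nabla U-\nabla U_0$ tends to zero as $\rho\to0$. Since also $U-U_0=O(\rho^2)$, the function $U$ is $C^1$ on $\R^m$, and $\nabla U=\nabla U_0$ outside $\mathcal T$.

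Outside $\mathcal T$ we have $\rho_Y\geq c_0\rho$, and the desired estimate is inherited from $U_0$. At points of $\mathcal T$ with $d\leq c_0\rho/4$ it is \eqref{inner}. At the other points of $\mathcal T$ we have $\rho_Y\geq c_0\rho/4$, and it follows from \eqref{glue}, \eqref{inner}, the estimate for $U_0$, and the convexity of $E_K(x,\cF)$.
\end{proof}

\subsection{Gradients that dilate polynomials}

\begin{theorem}
\label{gradient}
For any finite set of polynomials $f$ on $\R^m$ and any closed ball $B$, there are $U\in C^1(\R^m)$ and $K$ such that each of the polynomials satisfies $|\nabla U\cdot\nabla f-\eta(f)|\leq K|f|$ on $B$.
\end{theorem}

\begin{proof}
Take $Y=B$ in Lemma \ref{induction}.
\end{proof}

We now return to a genetic system. Given $X^*\in\X$, define the polynomial map
\begin{align*}
\bar y(P)=\sum_g\Pi_g(P)(S_g-X^*).
\end{align*}

\begin{corollary}
\label{Vexists}
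Let $P^*$ be a vector of allele frequencies. There is a continuous function $V$ of $P\geq0$ that is $C^1$ on each set of vectors with a fixed support and has a strict local minimum $V(P^*)=0$, such that the numbers
\begin{align*}
\psi_g(P)=\sum_{a:\,P_a>0}\nu_a(g)\,\partial_aV(P),\qquad\mbox{defined when }\Pi_g(P)>0,
\end{align*}
satisfy, uniformly over all vectors $P$ of allele frequencies,
\begin{align}
\psi_g(P)&=\ln(1/\Pi_g(P))+O(1),\label{psi1}\\
\sum_g\Pi_g(P)\psi_g(P)(S_g-X^*)&=\eta(\bar y(P))+O(|\bar y(P)|).\label{psi2}
\end{align}
\end{corollary}

\begin{proof}
Use the coordinates $q_a=\sqrt{P_a}$. Apply Theorem \ref{gradient}, on a large ball, to the polynomials $q_a$, $|q-q^*|^2$, and the components of $\bar y$ as functions of $q$. Put $V(P)=4(U(q)-U(q^*))$. The polynomial $|q-q^*|^2$ gives $\nabla U\cdot(q-q^*)>0$ for small $q-q^*\neq0$, so the minimum is strict. The polynomial $q_a$ gives $\partial_aV=2q_a^{-1}\partial U/\partial q_a=\ln(1/P_a)+O(1)$, which implies \eqref{psi1}. Finally, the $j$th component of the left side of \eqref{psi2} is $\sum_aP_a\,\partial_aV\,\partial_a\bar y_j=\nabla_qU\cdot\nabla_q\bar y_j=\eta(\bar y_j)+O(|\bar y_j|)$. Now use \eqref{eta}.
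\end{proof}

\section{Multilocus selection}
\label{stability}

\subsection{Preliminaries}

Fix a nondegenerate ESS $X^*$, a genetic system, and $z^*\in Z$. Let $P^*=P(z^*)$, and take $V$ from Corollary \ref{Vexists}. Let $\G^*$ be the support of $z^*=\Pi(P^*)$. It consists of all genotypes built from alleles that are present in $P^*$. In this section $O(\cdot)$ and $o(\cdot)$ refer to the limit $z\to z^*$, and constants may depend on all the data just fixed.

Write $F(X^*)=\bar F\mathbf 1-\gamma$, so that $\gamma\geq0$ and $\gamma\cdot X^*=0$. Call a genotype {\em inferior} if $\gamma\cdot S_g>0$, and let $\ell$ be the total frequency of inferior genotypes in $z$. Put
\begin{gather*}
y=X(z)-X^*,\qquad\varphi=F(X(z))-F(X^*),\qquad u_g=\varphi\cdot(S_g-X^*),\\
\varepsilon=\big(|y|^2+\ell+I(z)\big)^{1/2},\qquad\Lambda=\ln(1/\varepsilon).
\end{gather*}
Then $\varphi=Ay+o(|y|)$ and $u\cdot z=\varphi\cdot y$. Also $c\ell\leq\gamma\cdot y\leq K\ell$, so $\ell=O(|y|)$. The function $\varepsilon$ vanishes exactly on $Z$. In the lemmas below we assume $\varepsilon>0$.

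Write $MW_g(z)=z_gw_g$. The payoff of $g$ is $\bar F-\gamma\cdot S_g+\varphi\cdot X^*+u_g$. By Taylor's formula, the denominator in \eqref{dynamic} is $W(\bar F)(1+\beta\varphi\cdot X^*+O(|y|^2+\ell))$. Hence, near $z^*$,
\begin{align}
w_g=1+\beta u_g+O(|y|^2+\ell)\ \mbox{ if $g$ is not inferior},\qquad c\leq w_g\leq1-c\ \mbox{ if it is}.\label{weights}
\end{align}
With $\delta=MW(z)-z$ it follows that, for all $g$,
\begin{align}
\delta_g=\beta z^*_gu_g+o(\varepsilon),\qquad v^2:=\sum_gz_g(w_g-1)^2=O(|y|^2+\ell).\label{delta}
\end{align}
For $0\leq s\leq1$ let
\begin{align*}
z^s=z+s\delta,\qquad P^s=P(z^s),\qquad\Pi^s=\Pi(P^s),\qquad D^s=z^s-\Pi^s.
\end{align*}
Thus $T(z)=M(z^1)$ has allele frequencies $P^1$. By \eqref{weights}, $cz_g\leq z_g^s\leq Kz_g$, so the support of $P^s$ does not depend on $s$. Finally, put
\begin{align*}
\langle D,D'\rangle=\sum_{g\in\G^*}\frac{D_gD'_g}{z^*_g},\qquad\|D\|^2=\langle D,D\rangle,\qquad Q(z)=\tfrac12\|z-\Pi(z)\|^2.
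\end{align*}
By \eqref{hellinger}, $Q\leq KI$. We need both measures of disequilibrium. The quadratic one produces the cancellation, and the entropy controls the genotypes outside $\G^*$, for which no quadratic approximation is valid.

\subsection{Some lemmas}

\begin{lemma}
\label{entropy}
We have $I(z^s)=O(\varepsilon^2)$ uniformly in $s$, and, near $z^*$,
\begin{align*}
I(T(z))-I(z)\leq-\tfrac12\kappa I(z)+K(|y|^2+\ell).
\end{align*}
\end{lemma}

\begin{proof}
Since $RE(z^s,z)\leq v^2$,
\begin{align*}
I(z^s)\leq RE(z^s,\Pi^0)\leq v^2+I(z)+s\sum_gz_g(w_g-1)\ln\frac{z_g}{\Pi^0_g}.
\end{align*}
For $0<t\leq e$ we have $\sqrt t\,|\ln t|\leq K|\sqrt t-1|$. By \eqref{hellinger}, the terms with $z_g\leq e\Pi_g^0$ therefore contribute at most $Kv\sqrt{I(z)}$. For $t>e$ we have $0<t\ln t\leq K(t\ln t-t+1)$, and \eqref{weights} gives the one-sided bound $w_g-1\leq K|y|$ for every $g$. So the other terms contribute at most $K|y|I(z)$. Near $z^*$ we conclude that $I(z^s)\leq(1+\kappa/2)I(z)+Kv^2$. Both claims follow from this, \eqref{delta}, and $I(T(z))\leq(1-\kappa)I(z^1)$.
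\end{proof}

Lemma \ref{entropy} and \eqref{hellinger} give
\begin{align}
|D^s_g|\leq K\varepsilon\Big(\sqrt{z^s_g}+\sqrt{\Pi^s_g}\Big).\label{Dbound}
\end{align}
In particular $D^s=O(\varepsilon)$, and $D^s_g=o(\varepsilon)$ for $g\notin\G^*$.

\begin{lemma}
\label{Vchange}
For some $c_1>0$,
\begin{align*}
kV(P^1)-kV(P^0)\leq\Lambda\left(\tfrac12\beta\,u\cdot(\Pi^0+\Pi^1)-c_1\ell+o(\varepsilon^2)\right).
\end{align*}
\end{lemma}

\begin{proof}
Write $\psi^s_g=\psi_g(P^s)$. All sums run over the genotypes with $\Pi^0_g>0$. The left side equals $\int_0^1\sum_g\delta_g\psi_g^s\,ds$.

Every allele $a$ of $g$ has $P_a^s\geq z^s_g/k$, so $\Pi^s_g\geq(z_g^s/k)^{kL}$. With \eqref{psi1} this shows that
\begin{align}
\Big(\sqrt{z_g}+\sqrt{z^s_g}+\sqrt{\Pi^s_g}\Big)|\psi^s_g|\leq K.\label{psibound}
\end{align}
By \eqref{weights} and \eqref{psibound}, there are numbers $b_g$ with $0<c_1\leq b_g\leq K$ such that
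\begin{align*}
\sum_g\delta_g\psi_g^s=\beta\sum_gz_gu_g\psi^s_g-\sum_{g\ \mathrm{inferior}}b_gz_g\psi^s_g+O(\varepsilon^2).
\end{align*}
An inferior genotype has $\Pi^s_g\leq z^s_g+|D^s_g|=O(\varepsilon)$, so $\psi^s_g\geq\Lambda-K$. The second sum on the right is thus at least $c_1\Lambda\ell-O(\varepsilon^2)$.

In the first sum we replace $z_g$ by $\Pi_g^s$. We have $|z_g-\Pi^s_g|\leq v\sqrt{z_g}+|D^s_g|$ and $u=O(\varepsilon)$, so the error is $O(\varepsilon^2)$ by \eqref{delta}, \eqref{Dbound}, and \eqref{psibound}. The same inequality gives $\bar y(P^s)=y+O(\varepsilon)=O(\varepsilon)$. Hence \eqref{psi2} and \eqref{eta} yield
\begin{align*}
\sum_g\Pi^s_gu_g\psi^s_g=\Lambda\,\varphi\cdot\bar y(P^s)+O(\varepsilon^2)=\Lambda\,u\cdot\Pi^s+O(\varepsilon^2).
\end{align*}
Since $P^1-P^0=O(\varepsilon)$, we have $\int_0^1\Pi^s\,ds=\frac12(\Pi^0+\Pi^1)+O(\varepsilon^2)$. Finally, $\Lambda\to\infty$, so every term $O(\varepsilon^2)$ is of the form $\Lambda\,o(\varepsilon^2)$.
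\end{proof}

\begin{lemma}
\label{Qchange}
$Q(T(z))-Q(z)\leq\frac12\beta\,u\cdot(D^0+D^1)+o(\varepsilon^2)$.
\end{lemma}

\begin{proof}
We first consider selection. Put $\bar D=\frac12(D^0+D^1)$. Then
\begin{align*}
Q(z^1)-Q(z)=\langle\delta,\bar D\rangle-\langle\Pi^1-\Pi^0,\bar D\rangle.
\end{align*}
By \eqref{delta} and \eqref{Dbound}, the first term is $\beta\,u\cdot\bar D+o(\varepsilon^2)$. For $g\in\G^*$,
\begin{align*}
\frac{\Pi^1_g-\Pi^0_g}{z^*_g}=\sum_{a:\,P^*_a>0}\nu_a(g)\frac{P^1_a-P^0_a}{P^*_a}+o(\varepsilon).
\end{align*}
The states $z^s$ and $\Pi^s$ have the same allele frequencies, so $\sum_{g\in\G}\nu_a(g)\bar D_g=0$. The same sum over $\G^*$ is therefore $o(\varepsilon)$, and the second term is $o(\varepsilon^2)$.

It remains to show that $Q(M(z^1))\leq Q(z^1)+o(\varepsilon^2)$. Let $M'$ be the derivative of $M$ at $z^*$. Let $\mathbb D$ be the space of vectors $D$ that are supported on $\G^*$ and satisfy $\sum_g\nu_a(g)D_g=0$ for all $a$. For $D\in\mathbb D$ and small $t$, the states $z^*+tD$ and $M(z^*+tD)$ have allele frequencies $P^*$, and so are supported on $\G^*$. Their values of $I$ are $\frac12t^2\|D\|^2+o(t^2)$ and $\frac12t^2\|M'D\|^2+o(t^2)$. Hence $\|M'D\|\leq\|D\|$ on $\mathbb D$.

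The vector $D^1$ satisfies the linear equations that define $\mathbb D$ up to $o(\varepsilon)$, so it lies within $o(\varepsilon)$ of $\mathbb D$. Since $M$ is $C^1$ and fixes $\Pi^1$,
\begin{align*}
\|M(z^1)-\Pi^1\|=\|M'D^1\|+o(\varepsilon)\leq\|D^1\|+o(\varepsilon).
\end{align*}
Squaring completes the proof.
\end{proof}

\subsection{Evolutionary stability implies multilocus stability}

\begin{theorem}
\label{main}
Let $X^*$ be an ESS of a symmetric bimatrix game or, more generally, a nondegenerate ESS of a single-population game, and suppose that $\beta<\beta^*$. Then, in every genetic system, every fixed point $z^*$ of \eqref{dynamic} with mean strategy $X^*$ is stable. Every orbit $z(t)$ that starts sufficiently close to $z^*$ converges to a fixed point with mean strategy $X^*$, and satisfies
\begin{align*}
\sum_{t\geq0}\Big(|X(z(t))-X^*|^2+I(z(t))\Big)<\infty.
\end{align*}
\end{theorem}

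\begin{proof}
For a small $\theta>0$, to be chosen below, define
\begin{align*}
\Phi(z)=kV(P(z))+\Lambda(z)R(z),\qquad R=Q+\theta I,
\end{align*}
with $\Lambda R=0$ on $Z$. Since $0\leq R\leq K\varepsilon^2$, the function $\Phi$ is continuous. Near $z^*$ it is nonnegative, and it vanishes only if $P(z)=P^*$ and $I(z)=0$, that is, only at $z^*$.

Let $z\notin Z$ be near $z^*$. The leading terms of Lemmas \ref{Vchange} and \ref{Qchange} add up to
\begin{align*}
\tfrac12\beta\,u\cdot(z^0+z^1)=\beta\,\varphi\cdot y+\tfrac12\beta\,u\cdot\delta=\beta\,\varphi\cdot y+\tfrac12\beta^2\sum_gz^*_gu_g^2+o(\varepsilon^2).
\end{align*}
The disequilibrium has cancelled. Since $\sum_gz^*_gS_g=X^*$, Jensen's inequality gives $\sum_gz_g^*u_g^2\leq\Var_{X^*}(\varphi)$. The last display is therefore at most $\beta h(y)+o(\varepsilon^2)$, where
\begin{align*}
h(y)=y\cdot Ay+\tfrac12\beta\Var_{X^*}(Ay).
\end{align*}
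Consider the closed cone generated by $\X-X^*$. On it $\gamma\cdot y\geq0$, and, because $\beta<\beta^*$, we have $h(y)<0$ whenever $y\neq0$ and $\gamma\cdot y=0$. By compactness and homogeneity, $h(y)\leq-c|y|^2+K|y|\,\gamma\cdot y$ on the cone. The last term is $O(|y|\ell)=o(\varepsilon^2)$.

Lemmas \ref{entropy}, \ref{Vchange}, and \ref{Qchange} now give constants $c_2,K_2>0$, independent of $\theta$, such that
\begin{multline*}
kV(P^1)-kV(P^0)+\Lambda\big(R(T(z))-R(z)\big)\\
\leq\Lambda\Big(-(c_2-\theta K_2)(|y|^2+\ell)-\tfrac12\theta\kappa I(z)+o(\varepsilon^2)\Big).
\end{multline*}
Take $\theta=c_2/(2K_2)$. The right side is then at most $-c\Lambda\varepsilon^2$ near $z^*$.

We must also account for the change in the weight $\Lambda$. Let $\hat\varepsilon=\varepsilon(T(z))$. If $\hat\varepsilon=0$, then $R(T(z))=0$ and there is nothing to add. Otherwise the additional term is $R(T(z))\ln(\varepsilon/\hat\varepsilon)$. It is nonpositive if $\hat\varepsilon\geq\varepsilon$, and at most $K\hat\varepsilon^2\ln(\varepsilon/\hat\varepsilon)\leq K\varepsilon^2$ if $\hat\varepsilon<\varepsilon$. As $\Lambda\to\infty$, we conclude that
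\begin{align*}
\Phi(T(z))-\Phi(z)\leq-\varepsilon(z)^2
\end{align*}
in a neighborhood of $z^*$. (On $Z$ this is trivial.)

Lyapunov's theorem shows that $z^*$ is stable. An orbit that starts close enough to $z^*$ stays in the neighborhood, and so $\sum_t\varepsilon(z(t))^2\leq\Phi(z(0))$. It therefore has a limit point in $Z$. That point is stable too, because the hypothesis $\beta<\beta^*$ does not involve $z^*$. An orbit with a stable fixed point among its limit points converges to it.
\end{proof}

Since $Z$ is compact, it is asymptotically stable as a set whenever it is nonempty and the hypotheses of the theorem hold. Its individual points need not be attracting, because they need not be isolated.

\section{Discussion of the hypotheses}
\label{discussion}

\subsection{Evolutionary stability is necessary}

In matrix games the conclusion of Theorem \ref{main} characterizes the ESS. The converse direction is the familiar argument behind the notion of strong stability \citep{Cressman}.

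\begin{corollary}
Consider a symmetric bimatrix game and either Hedge or the replicator rule. A strategy $X^*$ is an ESS if and only if there is a learning rate $\alpha>0$ such that, in every genetic system, every fixed point with mean strategy $X^*$ is stable and the mean strategy tends to $X^*$ along all nearby orbits.
\end{corollary}

\begin{proof}
If $X^*$ is an ESS, apply Theorem \ref{main}, noting that $\beta\to0$ as $\alpha\to0$. If it is not, some $Y\neq X^*$ satisfies $(Y-X^*)\cdot C(X^*+s(Y-X^*))\geq0$ for all small $s\geq0$. Take one haploid locus with two alleles that play $X^*$ and $Y$, and let $s$ be the frequency of the second. Then $s=0$ is a fixed point. A positive $s$ stays positive and does not decrease while it is small, so it cannot tend to zero.
\end{proof}

\subsection{The step size threshold}

\begin{theorem}
\label{sharp}
Let $X^*$ be a fully mixed ESS of a symmetric bimatrix game, and let $\beta>\beta^*$. Then some genetic system has an unstable fixed point with mean strategy $X^*$. If $C=C^T$, the asexual model with pure strategies is such a system.
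\end{theorem}

\begin{proof}
In each case we exhibit an eigenvalue of modulus greater than one at an interior fixed point. Suppose first that $C=C^T$. The asexual model has Jacobian $\mathrm{id}+\beta\Gamma C$ on the tangent space of $\X$, where $\Gamma=\mathrm{diag}(X^*)-X^*X^{*T}$. The operator $\Gamma C$ is self-adjoint for the inner product $-y\cdot Cy'$, with Rayleigh quotient $\Var_{X^*}(Cy)/(y\cdot Cy)$. Its least eigenvalue is thus $-2/\beta^*$, and $1-2\beta/\beta^*<-1$.

For general $C$, choose a tangent vector $y$ with $2y\cdot Cy+\beta\Var_{X^*}(Cy)>0$. For large $m$ there are strategies $Y_i$, $i\in\mathbb Z/m$, with average $X^*$, such that all but at most $n$ are pure and every pure strategy occurs. Take two haploid loci whose alleles are indexed by $\mathbb Z/m$. Put $S_{ab}=Y_{a+b}$, and let $z^*$ be uniform. Let $u_g=(S_g-X^*)\cdot Cy$. As $m\to\infty$ we have $\sum_gz^*_gu_g^2\to\Var_{X^*}(Cy)$, so we may fix $m$ with $2y\cdot Cy+\beta\sum_gz^*_gu_g^2>0$.

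Every function of $a+b$ with zero sum belongs to the space $\mathbb D$ in the proof of Lemma \ref{Qchange}. Hence there is $D\in\mathbb D$ with $\sum_gD_gS_g=y$, and the derivative of $MW$ at $z^*$ sends it to the vector $D'\in\mathbb D$ given by $D'_g=D_g+\beta z^*_gu_g$. We have
\begin{align*}
\|D'\|^2-\|D\|^2=2\beta\,y\cdot Cy+\beta^2\sum_gz^*_gu_g^2>0.
\end{align*}
So some linear map $N:\mathbb D\to\mathbb D$ of norm less than one sends $D'$ to $\lambda D$ with $\lambda>1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one near $z^*$, and put
\begin{align*}
M(z)=\Pi(z)+\chi(z)N(z-\Pi(z)).
\end{align*}
As $z\to z^*$ we have $I(z)=(\frac12+o(1))\|z-\Pi(z)\|^2$. Thus $M$ is an inheritance map if the support of $\chi$ is small enough, and the Jacobian of $T$ at $z^*$ has the eigenvalue $\lambda$.
\end{proof}

The inheritance map in the second part is artificial. For nonsymmetric $C$ we do not claim that $\beta^*$ is exact for the classical haploid and diploid models alone.

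\subsection{The possibility of instability in nonlinear games}

For nonlinear $F$, an ESS is usually defined by the condition $(X^*-X)\cdot F(X)>0$ for all $X\neq X^*$ near $X^*$. This condition cannot replace nondegeneracy in Theorem \ref{main}, even when it holds on the whole simplex.

Take $n=3$, and use the affine coordinates $s=(X_1-X_3)/2$ and $t=1/4-X_2/2$, which are centered at $X^*=(\frac14,\frac12,\frac14)$. Let $F=F_s\nabla s+F_t\nabla t+\mathbf 1$, where
\begin{align*}
F_s=-st-\tfrac12(s^2+t^2)s,\qquad F_t=s^2-\tfrac12(s^2+t^2)t.
\end{align*}
All payoffs are positive, and $(X^*-X)\cdot F(X)=\frac12(s^2+t^2)^2$. So $X^*$ is a global ESS.

Let the genotypes $AA$, $Aa$, and $aa$ at one diploid locus play the three pure strategies. If $A$ has frequency $p$, Hardy--Weinberg proportions give $s=p-\frac12$ and $t=s^2$. Payoff differences are then $O(s^2)$, and in one generation $p$ changes by
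\begin{align*}
\tfrac12\beta p(1-p)(F_s+2sF_t)+O(s^4)=\tfrac1{16}\beta s^3+O(s^4).
\end{align*}
The fixed point $p=\frac12$ has mean strategy $X^*$ and is repelling for every $\beta>0$.

\section{Concluding remarks}
\label{conclusion}

In matrix games, the ESS is exactly the static notion that guarantees local stability and convergence in all the genetic systems considered here, and one explicit bound on the step size suffices for all of them. This gives one answer to the question of \cite{Avr} about where the theories based on evolutionary stability and on multiplicative weights coincide.

Our proof gives no useful estimate of the basin of attraction. It also says nothing about the equilibria that arise when no fixed point has an ESS as its mean strategy. It would be interesting to treat sex-specific selection and assortative mating, and to determine the exact threshold for Mendelian inheritance when the payoff matrix is not symmetric.

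\end{document}
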